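\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\def\tps{^{\mathsf{T}}}
\def\Re{{\mathbb R}}
\def\E{{\mathbb E}}
\newtheorem{theorem}{Theorem}

\title{The Price of Stopping Linearly in Predictive State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal difference methods for optimal stopping return a rule of a fixed form: stop once the payoff exceeds a linear function of some features. Predictive State Temporal Difference (PSTD) learning aims at features that lose no information, namely the predictive state, whose length is the \emph{linear dimension} $n$ of the system. We ask how good the best rule of this form is when the features are exactly right. For nonnegative payoffs, the answer can be bounded in terms of $n$ alone. The worst-case ratio between the optimal value and the value of the best linear rule, measured uniformly over states, is exactly $n-1$. Quadratic features reduce the ratio to $\Theta(\sqrt n)$, no higher fixed degree improves this order, and a constant ratio takes degree $\Theta(n)$. We then let the linear rule be tuned to one known initial state, and construct a system on which it still loses a factor $\Omega(n/\log^3 n)$. The upper bounds do not depend on the discount factor, the range of the payoffs, or the number of hidden states. The lower bounds apply to every way of fitting the weights.
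\end{abstract}

\section{Introduction and Related Work}

We study optimal stopping in a partially observable system. The usual approach in reinforcement learning is to choose features $\phi$ of history, fit weights $w$, and stop as soon as the payoff $G$ is at least $w\tps\phi$~\cite{tvr,ls}. Boots and Gordon~\cite{bg} proposed to learn the features by subspace identification. Under their assumptions, the features found by their PSTD algorithm converge to the state of a predictive state representation (PSR)~\cite{littman,singh}. They point out that the difficulty of policy evaluation is then governed by the linear dimension of the system, however many latent states it has. Their main experiment uses PSTD inside policy iteration to produce a stopping rule of the above form.

There is a gap between that theory and that experiment. The value of a fixed plan is linear in predictive state, but the optimal value is a maximum over plans and is only convex~\cite{ss}. The optimal stopping set is convex~\cite{lovejoy} and need not be a halfspace. So a linear rule can lose reward even with unlimited data and a perfect state. Does the linear dimension also control this loss?

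Earlier guarantees do not settle the question. Tsitsiklis and Van Roy~\cite{tvr} bound the loss of their rule by a discount-dependent multiple of the best linear approximation error, and a perfect state does not make that error small. Krishnamurthy~\cite{krish} derives threshold structure, and linear approximations to it, under stochastic-order assumptions on the model. Even-Dar et al.~\cite{evendar} obtain near-optimal plans at a cost exponential in the linear dimension. For arbitrarily correlated payoffs, Hill and Kertz~\cite{hk} compare stopping with foresight and lose a logarithm of the ratio between the largest payoff and the value. Chen and Goldberg~\cite{cg} and AmaniHamedani et al.~\cite{amani} approach the optimal value by iterative schemes, but do not restrict the form of the rule. We know of no earlier guarantee for linear rules in terms of dimension alone.

In this paper we give such a guarantee and show that it is sharp. First, we prove that a single linear rule comes within any factor larger than $n-1$ of the optimal value at every state, and that hidden Markov models with $n$ states allow no smaller constant (Section~\ref{sec:linear}).

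Second, we determine what polynomial features add. The factor drops to order $\sqrt n$ at degree two, and is $\sqrt{n/d}$ at degree $d$, up to the square root of a logarithm (Section~\ref{sec:poly}). The tools here are borrowed. The upper bound uses the approximation of norms by polynomials~\cite{john,barvinok}, and the lower bound adapts counting arguments for set functions~\cite{goemans,balcan,badan}.

Third, we consider a user who cares about one initial state only, as when pricing a contract. The earlier examples say little here, because a rule may now sacrifice some states to do well at others. We construct a system in which nearly $n$ equally valuable cases exclude one another, so that every linear rule loses a factor $\Omega(n/\log^3 n)$ (Section~\ref{sec:start}). This is the main technical part of the paper.

\section{Optimal Stopping with Predictive State}
\label{sec:setup}

A \emph{system of dimension $n$} has a finite set of observations, a matrix $M_o\in\Re^{n\times n}$ for each observation $o$, vectors $m_\infty,\eta\in\Re^n$, and a discount factor $\gamma\in(0,1)$. Its states form a bounded set $\mathcal B\subset\Re^n$ on which $m_\infty\tps b=1$. If we continue from $b$, we see $o$ with probability $m_\infty\tps M_ob$ and move to a state $b'\in\mathcal B$ satisfying
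\begin{align}\label{eq:update}
M_ob=\Pr[o\mid b]\,b'.
\end{align}
In particular $M_ob=0$ if $o$ is impossible. If we stop, we receive $G(b)=\eta\tps b$, which we assume is nonnegative on $\mathcal B$. Never stopping pays zero. We write $V(b)$ for the optimal expected discounted reward.

This definition covers linear PSRs and their similarity transforms, with the reward for stopping counted among the quantities that the state predicts. It also covers belief states of hidden Markov models (HMMs) with $n$ hidden states, where we allow the observation and the transition to be drawn jointly. A minimal predictive state is a linear function of any such state. So our lower bounds remain true after a system is reduced to its linear dimension.

\subsection{Greedy Stopping Rules}

Given features $\phi$ and weights $w$, the greedy rule stops at the first time that $G(b)\ge w\tps\phi(b)$. It has \emph{degree $d$} if $\phi$ lists the monomials of degree at most $d$. Since $G$ is linear, these are exactly the rules that stop when some polynomial of degree at most $d$ is nonnegative. Rules of degree one are \emph{linear}; they are what PSTD produces when its features equal the state.

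Write $J^\pi(b)$ for the expected discounted reward of a rule $\pi$. With $0/0=1$, and with the outer suprema over systems of dimension at most $n$, define
\begin{align*}
\rho_d(n)=\sup_{\text{systems}}\ \inf_{\pi\text{ of degree }d}\ \sup_{b\in\mathcal B}\frac{V(b)}{J^\pi(b)},
\qquad
\rho_{\rm start}(n)=\sup_{\text{systems}}\ \sup_{b\in\mathcal B}\ \inf_{\pi\text{ linear}}\frac{V(b)}{J^\pi(b)}.
\end{align*}
Clearly $\rho_{\rm start}(n)\le\rho_1(n)$.

Our upper bounds on $\rho_d$ use a classical argument for approximately optimal stopping times~\cite{elk}. Call a rule \emph{$\rho$-safe} if it stops whenever $V=G$, and stops only when $V\le\rho G$. Before such a rule stops, at time $\tau$, we have $V>G$. The Bellman equation then gives $V(b_t)=\gamma\E[V(b_{t+1})\mid b_t]$, so $\gamma^{t\wedge\tau}V(b_{t\wedge\tau})$ is a bounded martingale. Therefore, at every state,
\begin{align}\label{eq:safe}
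V(b)=\E[\gamma^\tau V(b_\tau)]\le\rho\,\E[\gamma^\tau G(b_\tau)]=\rho J^\pi(b).
\end{align}

\subsection{The Value Function as a Norm}

A \emph{plan} $\tau$ is a prefix-free set of observation sequences; it stops when the observations from now on form one of them. By Equation~\ref{eq:update}, its reward from $b$ is
\[
\alpha_\tau(b)=\sum_{o_1\ldots o_t\in\tau}\gamma^t\eta\tps M_{o_t}\cdots M_{o_1}b.
\]
This is a linear function on the span of $\mathcal B$, it is nonnegative on $\mathcal B$, and $V=\sup_\tau\alpha_\tau$. The plan that stops at once has $\alpha_\tau=G$.

Let $X$ be the span of $\mathcal B$, modulo the subspace on which every $\alpha_\tau$ vanishes. Then $\dim X\le n$, and $\|x\|=\sup_\tau|\alpha_\tau(x)|$ is a norm on $X$ with $\|b\|=V(b)$. Let $K\subset X$ be the closed convex cone generated by $\mathcal B$. All $\alpha_\tau$ are nonnegative on $K$, so
\begin{align}\label{eq:mono}
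0\le G(x)\le\|x\|\le\|x+y\|\qquad(x,y\in K).
\end{align}

\section{Linear Stopping Rules}
\label{sec:linear}

We now compute $\rho_1(n)$ for $n\ge2$. The upper bound rests on one observation: a state where stopping is optimal can be a mixture of states where stopping is a bad mistake only if the mixture has many terms.

\subsection{Finding a Rule Through Separation}

Fix $\rho>n-1$ and consider the compact sets
\[
S=\{x\in K:\|x\|=G(x)=1\},\qquad F=\{x\in K:\|x\|=1,\ G(x)\le1/\rho\}.
\]
The set $S$ is convex, since it is also described by $\|x\|\le1$ and $G(x)=1$. If a linear function $u$ is positive on $S$ and negative on $F$, then stopping when $u(b)\ge0$ is $\rho$-safe. (States with $V=0$ are zero in $X$, and the rule stops there.)

Suppose that no such $u$ exists. Then $0$ is in the convex hull of $S\cup(-F)$. By Equation~\ref{eq:mono}, a positive combination of unit vectors of $K$ cannot vanish. So some $s\in S$ has the form $s=\sum_{j=1}^rc_jf_j$ with $c_j>0$ and $f_j\in F$. In any representation of this kind, Equation~\ref{eq:mono} gives $c_j\le\|s\|=1$, and hence
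\begin{align}\label{eq:terms}
1=G(s)\le r/\rho,\qquad\text{so that}\qquad r\ge n.
\end{align}
By Carath\'eodory's theorem for cones we may take the $f_j$ linearly independent. Therefore $r=n$ and $X=\Re^n$. Equation~\ref{eq:terms} also shows that $S$ avoids the boundary of the cone generated by $f_1,\ldots,f_n$. Since $S$ is convex and meets this cone, it lies in the interior.

Let $G^*=\sup_{\mathcal B}G$, which is positive since $X\ne\{0\}$, and let $b^*$ attain it in the closure of $\mathcal B$. No plan earns more than $G^*$, so $\|x\|\le G^*m_\infty\tps x$ on $K$. It follows that $b^*/G^*\in S$, and so $b^*$ is a positive combination of the $f_j$. But the linear function $G^*m_\infty\tps x-G(x)$ is at least $1-1/\rho>0$ at each $f_j$ and is zero at $b^*$. This contradiction shows that $u$ exists. By Equation~\ref{eq:safe}, $\rho_1(n)\le n-1$.

\subsection{A Matching Hidden Markov Model}
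\label{sec:hmm}

For $n=2$ the lower bound is trivial. Let $k=n-1\ge2$, fix $1<\rho<k$, and take hidden states $0,1,\ldots,k$, of which only state $0$ has a payoff, equal to $1$. Observations are independent of the past and are of two kinds.
\begin{itemize}
\item With probability $1-\epsilon$ we see a uniformly chosen pair $(i,\theta)$, where $1\le i\le k$ and $\theta\in\{1/\rho,1\}$. Hidden state $i$ moves to $0$ with probability $\epsilon\theta$, hidden state $0$ moves to a uniform element of $\{1,\ldots,k\}$, and nothing else moves.
\item With probability $\epsilon$ we see one of $k+1$ equally likely resets. These redraw the hidden state from $e_1,\ldots,e_k$ and $\bar e=\frac1k\sum_{i=1}^ke_i$, respectively.
\end{itemize}
Start from $\bar e$. The beliefs $e_i$ and $f_i=(1-\epsilon/\rho)e_i+(\epsilon/\rho)e_0$ are reachable for $1\le i\le k$, and their payoffs are at most $\epsilon/\rho$. Let $\epsilon\to0$ with $\gamma$ fixed. From either belief, waiting for $(i,1)$ earns at least $(c_\gamma-o(1))\epsilon$, where $c_\gamma=\gamma/(2k-(2k-1)\gamma)$. So a rule that stops at one of these beliefs has ratio at least $c_\gamma\rho-o(1)$.

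A linear rule that continues at all of them continues on their convex hull, which contains every belief with $b_0\le\epsilon/\rho$. Run such a rule from $\bar e$, and put $T=\lfloor\epsilon^{-1/2}\rfloor$. Until time $T$ or the first reset, each $b_i$ with $i\ge1$ is at most $1/k+\epsilon T\le1/\rho$. So $b_0\le\epsilon/\rho$ and the rule continues. Since $G\le\epsilon$ at all reachable beliefs, the rule earns at most $\epsilon(\gamma^T+\epsilon T)=o(\epsilon)$. Stopping after one step earns at least $(1-\epsilon)\gamma\epsilon/(k\rho)$, so the ratio tends to infinity.

Letting $\gamma\to1$ and $\rho\to k$, we have proved our first result.

\begin{theorem}\label{thm:linear}
For every $n\ge2$, $\rho_1(n)=n-1$. The lower bound holds among HMMs with $n$ hidden states.
\end{theorem}

\section{Polynomial Features}
\label{sec:poly}

In practice the state is often supplemented with nonlinear features; the experiment in~\cite{bg}, for example, includes squares of the raw coordinates. We next measure what can be gained from polynomials of the predictive state.

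\subsection{Finding a Rule Through an Ellipsoid}

John's theorem~\cite{john} says that for any seminorm $|\cdot|$ on a space of dimension at most $D$, there is a quadratic form $Q\ge0$ with $Q\le|\cdot|^2\le DQ$. Following Barvinok~\cite{barvinok}, apply it to symmetric tensors of order $p$ over $X$, with $|\xi|=\sup_\tau|\alpha_\tau^{\otimes p}(\xi)|$ and $D=\binom{n+p-1}{p}$. We get
\[
Q(b^{\otimes p})\le V(b)^{2p}\le D\,Q(b^{\otimes p}).
\]
The rule that stops when $G(b)^{2p}\ge Q(b^{\otimes p})$ has degree $2p$ and is $D^{1/(2p)}$-safe. For $p=1$ the factor is $\sqrt n$. For $2\le d\le n$ and $p=\lfloor d/2\rfloor$ it is at most $\sqrt{e(n+p)/p}\le5\sqrt{n/d}$.

\subsection{Counting the Rules}

For the lower bound we hide many bits in a family of nearly disjoint sets, as in~\cite{balcan,badan}. Let $\mathcal A$ consist of $N$ subsets of an $m$-point set, each of size $s$, any two sharing at most $r$ points, where $1\le r<s$.

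For each $\mathcal F\subseteq\mathcal A$ we define an HMM with $2m$ hidden states. A hidden state is a point together with a bit, and the payoff is the bit. Observations are again independent of the past. With probability $1-\epsilon$ we see a set $E$, uniform among the members of $\mathcal F$ and the sets of size at most $r$. The point stays fixed, and the bit becomes $1$ exactly if the point is in $E$. With probability $\epsilon$ we see a reset to a uniform $A\in\mathcal A$, which draws the point uniformly from $A$ and clears the bit. The system starts just after a reset.

Every belief is uniform on some $A\in\mathcal A$, with the bit set on a subset $E\subseteq A$, and has payoff $|E|/s$. Call it a \emph{small belief of $A$} if $|E|\le r$. There are $P\le N2^s$ small beliefs, and all are reachable whatever $\mathcal F$ is. The only other beliefs have $E=A\in\mathcal F$.

Fix $\rho<s/r$, take $\gamma$ close to $1$ and then $\epsilon$ close to $0$, and suppose that a rule has ratio at most $\rho$ everywhere. If $A\in\mathcal F$, the small beliefs of $A$ have value close to $1$ and payoff at most $r/s$, so the rule continues at all of them. If $A\notin\mathcal F$, the rule stops at one of them. Otherwise it would wait for a reset and earn at most $\epsilon/(1-\gamma)$, even from a belief with payoff $1/s$. So the decisions at small beliefs determine $\mathcal F$.

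For any fixed list of $D$ features, the greedy rules have VC dimension at most $D$, and by Sauer's lemma they produce at most $(P+1)^D$ patterns of decisions on $P$ points~\cite{ab}. There are $2^N$ choices of $\mathcal F$. Hence some $\mathcal F$ defeats every rule, provided that
\begin{align}\label{eq:count}
N>D(\log_2N+s+1).
\end{align}

We apply this to two families. In each case the claimed bound is trivial if the resulting $s/r$ is at most $1$, so we assume that $s/r>1$.

First, let $q$ be a prime between $\frac12\sqrt{n/2}$ and $\sqrt{n/2}$. Take the graphs of the polynomials of degree at most $r=4d$ over $\mathbb F_q$. Then $m=q^2$, $s=q$ and $N=q^{4d+1}$. We have $D\le(2q^2+1)^d\le q^{3d}$ and $\log_2N+s+1\le q^2$, so Equation~\ref{eq:count} holds for $d\ge2$. This gives $\rho_d(n)\ge q/(4d)\ge\sqrt n/(12d)$.

Second, let $r=\lceil8d\log_2(2n/d)\rceil$ and $q=\lfloor\sqrt{n/(16r)}\rfloor$. Take graphs of words of length $s=rq$ over $8q$ letters, so that $2m=16rq^2\le n$. A random word agrees with a fixed word in $r$ or more places with probability at most $\binom sr(8q)^{-r}<2^{-r}$. We can therefore choose $N=2^r$ words greedily. Here $D\le\binom{n+d}{d}\le(2n/d)^{3d}$ and $q\le2n/d$, so $Dq\le2^{r/2}$. Since $r+s+1\le3rq$ and $3r<2^{r/2}$, Equation~\ref{eq:count} holds, and $\rho_d(n)\ge q$.

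\begin{theorem}\label{thm:poly}
There is an absolute constant $c>0$ such that, for $2\le d\le n$,
\[
\max\left\{\frac{\sqrt n}{12d},\ c\sqrt{\frac{n}{d\log(2n/d)}}\right\}\le\rho_d(n)\le\min\left\{\sqrt n,\ 5\sqrt{\frac nd}\right\}.
\]
In particular, $\rho_d(n)=\Theta(\sqrt n)$ for every fixed $d\ge2$.
\end{theorem}

\section{Linear Stopping Rules (Revisited)}
\label{sec:start}

We return to linear rules, and now allow the weights to depend on the initial state. The example of Section~\ref{sec:hmm} sets two kinds of state against each other. If we mix them into one initial state, a rule can serve the more valuable kind and collect about half of the value. A large lower bound needs many cases, of which any rule can serve only a few.

\subsection{Insights from Policy Evaluation}

One step of policy evaluation already limits what such an example can look like. Let $\ell(b)=\sum_{t\ge0}\gamma^t\E[G(b_t)\mid b_0=b]$ be the value of continuing forever while collecting $G$ at every step. This function is linear, and $Y_t=\gamma^t\ell(b_t)$ is a nonnegative supermartingale. We apply the threshold argument behind~\cite{hk}, measuring payoffs in units of $\ell$ as in~\cite{jam}.

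Let $\tau_\theta$ be the first time that $G\ge\theta\ell$. For a given initial distribution, let $W$ be the supremum of the expected rewards of these rules over $\theta\in[0,1]$. Let $\tau^*$ be optimal, and let $Z\in[0,1]$ be $G/\ell$ at time $\tau^*$, with $Z=0$ when $Y_{\tau^*}=0$. If $Z\ge\theta>0$ then $\tau_\theta\le\tau^*$, so optional stopping gives $W\ge\theta\,\E[Y_{\tau^*};Z\ge\theta]$. Therefore
\begin{align}\label{eq:horizon}
\E V(b_0)=\int_0^1\E[Y_{\tau^*};Z\ge\theta]\,d\theta
\le\int_0^1\min\left\{\E\ell(b_0),\frac W\theta\right\}d\theta
=W\left(1+\ln\frac{\E\ell(b_0)}{W}\right).
\end{align}
For a stationary initial distribution, $W\ge\E G(b_0)=(1-\gamma)\E\ell(b_0)$. A linear rule then loses at most a factor $1+\ln\frac1{1-\gamma}$ on average. In general, a loss of nearly $n$ requires $\ell/W$ to be nearly exponential in $n$. This suggests a system in which opportunities recur on many nested time scales.

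\subsection{A System with Nested Time Scales}

Let $k$ be sufficiently large, and set
\[
L=\lceil\log_2k\rceil,\qquad N=2k^8,\qquad\zeta=2^{-k^3},\qquad B=(4N)^L,\qquad\Lambda=8kB.
\]
The state holds a payoff $g$ and weights $x_1,\ldots,x_k$. Each weight will repeatedly overwrite the weights below it with a pattern. For $2\le j\le k$ and $0\le h\le\frac12$, the allowed patterns form the polytope
\begin{align}\label{eq:patterns}
\mathcal Z_j(h)=\Big\{z\in[0,h]^{j-1}:\ \sum_{l'=l+1}^{j-1}(z_l-z_{l'})^+\le8\ \text{ for every }l<j\Big\}.
\end{align}
Thus a coordinate can be large only if most coordinates above it are large too. We pad patterns with zeros to length $k$. The polytope is cut out by at most $2^k$ linear inequalities, so it has at most $2^{k^2}$ vertices. Put $h_0=0$ and $h_s=2^{s-L-1}$ for $1\le s\le L$, so that $h_1\le1/k$ and $h_L=\frac12$.

Apart from the first one, observations are independent and identically distributed, and each acts linearly on $(g,x)$.
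\begin{itemize}
\item A \emph{payment} leaves $x$ unchanged. The \emph{full} payment sets $g=x_1$. For $1\le j\le k$, the $j$th \emph{token} payment sets $g=x_j/k$.
\item A \emph{rewrite} $(j,s,v,a)$ has a level $j\in\{2,\ldots,k\}$, a phase $s\in\{0,\ldots,L\}$, a vertex $v$ of $\mathcal Z_j(h_s)$, and a jitter $a\in\{0,\ldots,N\}$. It sets $g=0$ and replaces $(x_1,\ldots,x_{j-1})$ by $x_jy_av$, where $y_a=\frac12(1+a/N)$. A rewrite of phase $0$ is called an \emph{erasure}.
\end{itemize}
Give payments rank $0$, and give the pairs $(j,s)$ ranks $1,2,\ldots$ in lexicographic order. No rank exceeds $k^2$. We draw rank $r$ with probability proportional to $\zeta^r$. Given the rank, the payment or vertex is uniform, and the jitter is independent with $\Pr[a]\propto(1-k^{-2})^a$. So low levels are much faster than high ones, and within a level, small patterns are much more frequent than large ones.

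In the initial state $g=0$ and $x=0$. The first observation announces a \emph{case} $(i,c)$, where $2\le i\le k-1$ and $1\le c\le k$. It has probability proportional to $\Lambda^c$ and sets $x=\Lambda^{-c}e_i$. We add two coordinates, an indicator of the initial state and its complement. This gives a system of dimension $n=k+3$ whose coordinates stay in $[0,1]$.

Within case $(i,c)$ we multiply $g$ and $x$ by $\Lambda^c$, so that the case begins at $x=e_i$. This factor cancels the dependence of the case's probability on $c$. So the reward of any rule that does not stop immediately is a fixed constant times the \emph{uniform average} of its rescaled rewards over the cases.

A case ends at the first rewrite of level above $i$, which makes $g$ and $x$ zero forever. Until then we claim that
\begin{align}\label{eq:closed}
x=e_i+z\quad\text{with}\quad z\in\mathcal Z_i(h_s),
\end{align}
where $s$ is the phase of the latest rewrite of level $i$, or $0$ if there has been none. This is clear just after such a rewrite. A rewrite of level $j<i$ replaces $z_l$ by $z_jv'_l$ for $l<j$, where $v'\in\mathcal Z_j(\frac12)$. It does not increase the largest entry of $z$ or affect the constraints with $l\ge j$. In a constraint with $l<j$, the terms with $l'<j$ sum to at most $8z_j\le4$. Each remaining term is at most $(z_j/2-z_{l'})^+\le\frac12(z_j-z_{l'})^+$, so these also sum to at most $4$. This proves Equation~\ref{eq:closed}. In particular $g\le\frac12$, and $g>1/k$ is possible only when $g=z_1$.

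The time scales are far enough apart that, with probability at least $1-1/k$, the case is \emph{orderly} in the following sense (Appendix~\ref{app:order}).
\begin{enumerate}
\item[(i)] The $i$th token payment comes before any rewrite.
\item[(ii)] For each $s\ge1$ and each vertex $v$ of $\mathcal Z_i(h_s)$, the rewrite $(i,s,v,0)$, followed immediately by the full payment, comes before any observation ranked above $(i,s)$.
\end{enumerate}
The vector $(\frac12,\ldots,\frac12)$ is a vertex of $\mathcal Z_i(h_L)$, so an orderly case offers the payoff $\frac14$. We choose $\gamma$ close enough to $1$ that \emph{every case has optimal value at least $\frac18$}.

\subsection{Bounding the Reward of a Linear Rule}

Fix a linear rule that does not stop in the initial state. Every value of $x$ first appears with $g=0$. So if the inequality that triggers stopping gives $g$ a nonpositive coefficient, the rule earns nothing. Otherwise, in case $(i,c)$ it stops when $g$ reaches a \emph{price}:
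\[
g\ge\beta_c+\lambda\tps x,\qquad\beta_c=\Lambda^c\beta.
\]
Here $\lambda\in\Re^k$ and $\beta\in\Re$ do not depend on the case, and may have any signs and magnitudes. Let $p=\beta_c+\lambda_i$ be the price at the beginning of the case.

If $p\le1/k$, then by (i) the rule stops with payoff at most $1/k$ whenever the case is orderly. It earns at most $2/k$.

If $p\ge B$, the rule can collect a payoff only after nearly all of the price has been cancelled by negative entries of $\lambda$. The jitter makes such a cancellation overshoot, so that the rule stops while $g=0$. Appendix~\ref{app:large} shows that it earns at most $6/k$.

This leaves $1/k<p<B$. Any two scales $c$ with $|\beta_c|>1/(4k)$ have offsets differing by at least $(\Lambda-1)/(4k)>B$. For each $i$, at most one of these scales has $1/k<p<B$, so together they add at most $1/k$ to the average. We may therefore assume that
\begin{align}\label{eq:range}
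|\beta_c|\le\frac1{4k},\qquad\text{and hence}\qquad\frac3{4k}<\frac{3p}4<\lambda_i<2B.
\end{align}

We now show that cases with similar $\lambda_i$ exclude one another. Let
\[
A_i=\{j:2\le j<i,\ \lambda_j\ge\lambda_i/2\}.
\]
Suppose that the case is orderly and the rule stops with payoff $g>1/k$. With $z$ and $s$ as in Equation~\ref{eq:closed}, we have $g=z_1$, $s\ge2$, and
\begin{align}\label{eq:accept}
z_1\ge p+\lambda\tps z.
\end{align}
By (ii), the rule has already refused the payoff $v_1/2$ at $x=e_i+v/2$ for every vertex $v$ of $\mathcal Z_i(h_{s-1})$. By convexity,
\begin{align}\label{eq:refuse}
v_1/2<p+\lambda\tps v/2\qquad\text{for all }v\in\mathcal Z_i(h_{s-1}).
\end{align}
Assume that $g|A_i|\ge16$. The constraint with $l=1$ in Equation~\ref{eq:patterns} gives $\sum_{j\in A_i}z_j\ge g|A_i|-8\ge8$. So there is a vector $\delta$ supported on $A_i$ with $0\le\delta\le z/2$ and $\sum_j\delta_j=4$. The vector $v=z/2-\delta$ belongs to $\mathcal Z_i(h_{s-1})$, because
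\[
\sum_{l'>l}(v_l-v_{l'})^+\le\frac12\sum_{l'>l}(z_l-z_{l'})^++\sum_{l'>l}\delta_{l'}\le4+4,
\]
where the sums run up to $i-1$. Substituting $v$ in Equation~\ref{eq:refuse} and using Equation~\ref{eq:accept}, we obtain $\lambda\tps\delta<3p/2<2\lambda_i$. But $\lambda\tps\delta\ge4\cdot\lambda_i/2$ by the choice of $A_i$. This contradiction proves that
\[
g<16/|A_i|.
\]
So the rule earns at most $\min\{1,16/|A_i|\}+2/k$ in this case.

Finally, cover the range of $\lambda_i$ in Equation~\ref{eq:range} by $O(\log(kB))=O(\log^2k)$ intervals of the form $[2^t,2^{t+1})$. Among the indices whose $\lambda_i$ lie in one interval, the $r$th smallest has $|A_i|\ge r-1$. Their terms $\min\{1,16/|A_i|\}$ therefore sum to $O(\log k)$. Summing over intervals and averaging over cases, the rule earns $O(\log^3k/k)$, whereas the optimal average is at least $\frac18$. Together with Theorem~\ref{thm:linear}, this gives our last result.

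\begin{theorem}\label{thm:start}
There is an absolute constant $c>0$ such that, for every $n\ge2$,
\[
\frac{c\,n}{\log^3n}\le\rho_{\rm start}(n)\le n-1.
\]
\end{theorem}

\section{Conclusion}

We asked how much reward is lost by stopping linearly in an exact predictive state. The linear dimension controls this loss, and in the worst case the factor is exactly $n-1$. Tuning the rule to the initial state saves at most a polylogarithmic factor. Adding quadratic features saves a factor of order $\sqrt n$, after which further degrees help slowly. So the form of the rule can matter even when the features lose no information.

These results describe the best rule in each class. We have not shown that PSTD with policy iteration finds that rule, or that it can be computed efficiently. The system behind Theorem~\ref{thm:start} also has an extremely long horizon, and Equation~\ref{eq:horizon} shows that linear rules do much better on average for stationary systems with moderate horizons. It remains open whether the logarithms in Theorem~\ref{thm:start} can be removed, and how much a quadratic rule can gain from knowing the initial state.

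\appendix
\section*{Appendix}

\section{Ordering the Observations}
\label{app:order}

Rank $r$ has probability $c_0\zeta^r$ with $\frac12\le c_0\le1$, and all higher ranks together have probability at most $2c_0\zeta^{r+1}$. Each payment has probability $c_0/(k+1)$. So (i) fails with probability at most $2(k+1)\zeta$.

For (ii), fix $s$ and $v$, let $r$ be the rank of $(i,s)$, and divide time into consecutive pairs of steps. Since $\Pr[a=0]\ge k^{-2}$, a pair consists of $(i,s,v,0)$ and then the full payment with probability at least
\[
c_0\zeta^r\cdot2^{-k^2}\cdot k^{-2}\cdot\frac1{2(k+1)}.
\]
A pair contains an observation of higher rank with probability at most $4c_0\zeta^{r+1}$. The second event comes first with probability at most the ratio of these bounds, which is $8(k+1)k^22^{k^2}\zeta$. There are at most $L2^{k^2}$ choices of $s$ and $v$. The case therefore fails to be orderly with probability at most $2^{-k^3+O(k^2)}\le1/k$.

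\section{Ruling Out Large Prices}
\label{app:large}

Fix a case with $p\ge B$. We show that the rule stops with $g>1/k$ with probability at most $5/k$, and so earns at most $6/k$.

For $l\le i$, define the partial price $p_l=\beta_c+\sum_{l'\ge l}\lambda_{l'}x_{l'}$, so that $p_1$ is the current price. Give each coordinate a depth. Initially $d_i=0$ and $d_l=1$ for $l<i$. A rewrite of level $j\le i$ sets $d_l=d_j+1$ for all $l<j$. Both $p_l$ and $d_l$ change only at rewrites of level above $l$, and by induction $x_l\le2^{-d_l}$. Put $B_d=(4N)^{L-d}$. Call coordinate $l$
\[
\emph{fatal}\ \text{ if }p_l\le0,\qquad\qquad\emph{critical}\ \text{ if }d_l\le L\text{ and }0<p_l<B_{d_l}.
\]
Initially no coordinate is fatal or critical.

Suppose that the rule stops with $g>1/k$. Then $g=x_1$, so $d_1<L$, and $p_1\le g<1$. Also $p_1>0$, since the rule continued when the current $x$ appeared with $g=0$. So coordinate $1$ is critical. It suffices to bound the probability that a critical coordinate appears by the time the rule stops.

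\paragraph{Fatal coordinates.}
If coordinate $1$ becomes fatal, the rule stops at once. If $l\ge2$ is fatal, an erasure of level $l$ makes the price $p_l\le0$, and the rule stops. Say that an \emph{escape} occurs if, while $l$ is fatal and the rule is still running, there is a rewrite of level at least $l$ that is not an erasure of level $l$. Erasures of level $l$ make up the lowest rank among these rewrites. So after $l$ first becomes fatal, the next such rewrite is an escape with probability at most $2\zeta$. The probability of any escape is at most $2k\zeta$.

Let $\sigma$ be the first step at which the rule stops, the case ends, an escape occurs, or a critical coordinate appears. Say that a rewrite \emph{makes $l$ fatal} if its level lies in $(l,i]$ and the new $p_l$ is nonpositive. If this happens to $l$ a second time, that step is an escape. So up to and including step $\sigma$, coordinates are made fatal at most $2k$ times in total.

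\paragraph{One rewrite.}
Consider a step $t\le\sigma$. Condition on the past and on the step being a rewrite with given $(j,s,v)$, where $j\le i$, which is not an escape. Only the jitter remains random. Suppose that some value $a_0$ of the jitter would make a coordinate $l<j$ critical. Then $d_j<L$. Coordinate $j$ is not critical, because $t\le\sigma$. It is not fatal either, since the rewrite would then be an erasure and would leave $p_l=p_j\le0$. Hence $p_j\ge B_{d_j}$.

The new partial price is $p_l=p_j-y_a\kappa$, where $\kappa$ does not depend on $a$. At $a_0$ it is below $B_{d_j+1}\le p_j/2$, so $\kappa>p_j/2$. Increasing $a$ by one therefore lowers $p_l$ by
\[
\frac\kappa{2N}>\frac{B_{d_j}}{4N}=B_{d_j+1}.
\]
It follows that $a_0$ is unique and that every $a>a_0$ makes $l$ fatal. If $a_0\le N/2$, the law of the jitter gives $\Pr[a=a_0]\le2k^{-2}\Pr[a>a_0]$. Thus, under our conditioning,
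\begin{align}\label{eq:overshoot}
\Pr[l\text{ becomes critical and }a\le N/2]\le2k^{-2}\Pr[l\text{ is made fatal}].
\end{align}

\paragraph{All rewrites.}
The event $t\le\sigma$ is determined before step $t$. So we may sum Equation~\ref{eq:overshoot} over $l$ and over $t\le\sigma$, and take expectations. The total is at most $2k^{-2}\cdot2k=4/k$.

It remains to account for jitters above $N/2$. At each step such a jitter has probability at most $(1-k^{-2})^{N/2}\le e^{-k^6}$. The expected length of the case is at most $2\zeta^{-k^2}=2^{k^5+1}$, so the expected number of these jitters during the case is at most $2^{k^5+1}e^{-k^6}$. Altogether, a critical coordinate appears by the time the rule stops with probability at most
\[
2k\zeta+\frac4k+2^{k^5+1}e^{-k^6}\le\frac5k.
\]

\end{document}
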